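# Implicit Clipping for User-Level Private Variational Inequalities: Optimal Gap, Corrupted Users, and Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning tasks ask for an equilibrium rather than a minimizer, and their data come from users who each contribute many samples. We study stochastic monotone variational inequalities, including convex–concave saddle-point problems, under user-level $(\varepsilon,\delta)$-differential privacy. There are $n$ users with $m$ samples each, and an online adversary may corrupt $k$ of them. In dimension $d$, we obtain the strong gap

$$\tilde O\left(\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon n\sqrt m}+\frac{k}{n\sqrt m}\right),$$

which is optimal up to logarithmic factors. The algorithm takes $\tilde O(nm)$ single-sample proximal steps in expectation. These cost $\tilde O(nm)$ operator evaluations even when the Lipschitz constant is as large as the inverse of the gap. The main tool is *implicit clipping*, which bounds a user's update while keeping the iteration nonexpansive. Computing it can require repeated passes over that user's data. We show that each extra pass is paid for by progress toward the solution, and that a small outer learning rate makes the total number of passes near-linear.

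## 1 Introduction

Worst-group risk minimization and learning under constraints are naturally written as min-max problems. In the convex–concave case they are instances of a stochastic monotone variational inequality (VI): find $x\in\mathcal X$ such that

$$\langle F(x),u-x\rangle\ge0\quad\text{for all }u\in\mathcal X,\qquad F(x)=\mathbb E_{z\sim P}\,g(x,z).$$

The samples often belong to people who each supply many of them. Privacy should then protect a person's whole contribution, and the result should survive some contributions being false.

With one sample per person, the optimal private gap is known (Bassily et al., 2023, 2024). With $m$ samples per person, those algorithms give a privacy term $\sqrt d/(\varepsilon n)$, which does not improve with $m$. For minimization, this term can be divided by $\sqrt m$ (Asi and Liu, 2024). We know of no such result for VIs or saddle points. Even for smooth minimization, Asi and Liu (2024) and Lowy et al. (2024) ask whether the improvement is possible in linear time.

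The obstacle is a conflict between two requirements. To gain the factor $\sqrt m$, the influence of each user must be capped far below its worst-case size. To add noise only a few times, the iteration must not amplify that influence later. Clipping and outlier removal meet the first requirement but can violate the second.

We meet both. Algorithm 1 is the outer structure, a standard sequence of increasingly regularized problems. Our work lies in the routine Stage.

> **Algorithm 1: Recursive regularization**
>
> **Input:** accuracy $\alpha$, diameter bound $D$, a point $a_0=b_0\in\mathcal X$, and $S$ consecutive groups of $N$ users.
>
> 1. For $s=0,\dots,S-1$:
>    - Set $R_s=2^{-s}D$ and $\mu_s=\alpha/(DR_s)$.
>    - Using group $s$, compute $b_{s+1}=\mathrm{Stage}(a_s,b_s,\mu_s,R_s)\in\mathcal X$. This is a private estimate of the solution $x_s^*$ of the VI with operator $F_s(x)=F(x)+\mu_s(x-a_s)$.
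>    - Set $a_{s+1}=(a_s+b_{s+1})/2$.
> 2. Return $b_S$.

**Contributions.**

- We introduce implicit clipping of a user's local run (Lemma 4). On every dataset it gives a bounded update and a nonexpansive outer step.
- We use it to obtain the optimal user-level gap, together with robustness to corrupted users, in near-linear expected time (Theorem 1). The algorithm needs no outlier test.
- We cover the remaining range with a one-shot stage (Theorem 2). Together, the two theorems require only $\tilde O(1/\varepsilon)$ users, in any dimension (Corollary 1).

Section 2 discusses earlier work, and Section 3 states the results. Full proofs are in the supplementary material.

## 2 Related Work

Boob and Guzmán (2024) gave optimal item-level private algorithms for the weak gap, in which the comparator is chosen outside the expectation. Bassily et al. (2023, 2024) obtained the optimal strong gap for saddle points and VIs, with near-linear time under smoothness. They use the recursive regularization of Allen-Zhu (2018), and Algorithm 1 follows them. Perturbing only the output of a nonexpansive iteration is the approach of Feldman et al. (2020).

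Levy et al. (2021) began the study of user-level private convex minimization. Their upper bounds were improved by Bassily and Sun (2023), Ghazi et al. (2023), Asi and Liu (2024), and Lowy et al. (2024). Lowy (2026) treats heavy tails. Lowy et al. (2024) identify unstable outlier removal as the barrier to linear time. Ghazi et al. (2025) overcome it in $\ell_\infty$ geometry for diagonally dominant Hessians. Asi et al. (2024) show that ordinary clipping can make a gradient step expansive.

Clipping the displacement of a local run goes back to McMahan et al. (2018). Separate inner and outer learning rates are used by Reddi et al. (2021), and Khaled et al. (2025) analyze them without forcing the inner rate to be small. Concentration bounds for independent local runs, similar to our Lemma 2(b), appear in that paper and in Lowy et al. (2024). Implicit clipping is a parallel sum of monotone operators, the operator analogue of Lipschitz extension by infimal convolution (Bauschke and Combettes, 2017). What we add is its application to a whole local run and the amortized bound on its cost.

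Corrupted users have been studied in distribution estimation (Qiao and Valiant, 2018) and minimization (Alistarh et al., 2018). They have been combined with user-level privacy in mean estimation (Narayanan et al., 2022) and federated learning (Xiang et al., 2026).

## 3 Theory

### 3.1 Preliminaries

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. The map $g:\mathcal X\times\mathcal Z\to\mathbb R^d$ is measurable. For every $z\in\mathcal Z$, the operator $g(\cdot,z)$ is continuous, has norm at most $G$, and is monotone:
$$\langle g(x,z)-g(y,z),x-y\rangle\ge0.$$

When counting evaluations of $g$, and only then, we also assume that $g(\cdot,z)$ is $L$-Lipschitz.

**Assumption 2.** The clean data $Z_1,\dots,Z_n$ are independent draws from $P^m$ and are presented in order. Before user $i$ is processed, an adversary sees $Z_1,\dots,Z_i$ and the algorithm's past states, and may replace $Z_i$ by any element of $\mathcal Z^m$. It does so at most $k$ times, where $k$ is known.

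An algorithm $\mathcal A$ is *user-level $(\varepsilon,\delta)$-private* if
$$\Pr[\mathcal A(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$$
for all events $E$ and all $\mathcal D,\mathcal D'\in(\mathcal Z^m)^n$ that differ in one user. We take $\varepsilon,\delta\in(0,1)$. A trusted curator runs the algorithm and reveals only its output. Privacy never relies on Assumption 2.

We measure accuracy by
$$\operatorname{Err}(x)=\min_{x'\in\mathcal X}\Big\{\max_{u\in\mathcal X}\langle F(x'),x'-u\rangle+2G\|x-x'\|\Big\}\le GD.$$
This quantity bounds each of the three usual criteria:

- the VI gap $\max_u\langle F(u),x-u\rangle$;
- the population duality gap, when $\mathcal X$ is a product and $g=(\nabla_1f,-\nabla_2f)$ for a convex–concave loss $f$;
- the excess risk, when $g=\nabla f$ for a convex loss $f$.

Indeed, each criterion is $2G$-Lipschitz, and at $x'$ it is at most $\max_u\langle F(x'),x'-u\rangle$, by monotonicity or convexity. The maximum lies inside any expectation we take, so all our bounds concern the *strong* gap.

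Throughout, $n\ge S$ and
$$\ell=4\ln\frac{2nm}\delta,\qquad S=\lceil\log_2(2nm)\rceil\le\ell,\qquad N=\Big\lfloor\frac nS\Big\rfloor,\qquad \chi=\frac{\sqrt{\ell(d+\ell)}}{\varepsilon N}.$$
The notation $\tilde O$ hides powers of $\ell$, and $\Pi$ denotes Euclidean projection.

**Local steps and epochs.** Fix the inputs $(a,b,\mu,R)$ of a stage and an inner learning rate $\eta$. Let $B$ be the ball of radius $R$ around $b$, and let $K=\mathcal X\cap B$.

A *local step* $J_z(y)$ is the unique $w\in\mathcal X$ satisfying
$$\langle w-y+\eta g(w,z)+\eta\mu(w-a),\,u-w\rangle\ge0\quad\text{for all }u\in\mathcal X.\tag{1}$$
It exists by continuity and compactness, and it is unique by strong monotonicity. An *epoch* on $Z=(z_1,\dots,z_m)$ is the map
$$T_Z=\Pi_B\circ J_{z_m}\circ\cdots\circ J_{z_1}.$$
Projection onto $B$ moves a point toward $b\in\mathcal X$, so $T_Z$ takes values in $K$.

### 3.2 Main result

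**The difficulty with explicit clipping.** A user proposes the displacement $x-T_Z(x)$. Its norm can be of order $\eta Gm$, although its random fluctuation is only of order $\eta G\sqrt m$. Clipping at the smaller scale limits the user's immediate influence. However, the clipped map need not be nonexpansive, so subsequent users can magnify that influence.

**Implicit clipping.** For a threshold $\tau$, define
$$\phi(q)=\begin{cases}q,&\|q\|\le\tau,\\[2pt] \tau\Big(1+\dfrac1\ell\ln\dfrac{\|q\|}{\tau}\Big)\dfrac q{\|q\|},&\|q\|>\tau.\end{cases}$$
We run an epoch from $x$ and obtain a point $w$. We then pull $w$ back toward $x$, to $w+\phi(x-w)$, run another epoch from there, and repeat. The user's update is the limiting value of $\phi(x-w)$. If the first epoch moves by at most $\tau$, this is the ordinary displacement. The logarithmic term in $\phi$ serves to speed up convergence of the repetition.

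> **Algorithm 2: Stage with implicit clipping**
>
> Set
> $$\eta=\frac{\mu R^2}{32G^2},\quad c=\frac{\eta\mu m}2,\quad\tau=6\eta G\sqrt{m\ell},\quad\gamma=\frac{256}{cN},\quad\omega=\frac\tau N.$$
> Let $\hat T_Z(y)\in K$ be a deterministic approximation of $T_Z(y)$ with error at most $c^2\omega/8$.
>
> 1. Set $x_1=b$.
> 2. For $t=1,\dots,N$, with $Z$ the data presented by user $t$:
>    - Start from $\hat q^0=0$ and iterate $\hat q^{j+1}=x_t-\hat T_Z\big(x_t-\hat q^j+\phi(\hat q^j)\big)$.
>    - At the first $j$ with $\|\hat q^{j+1}-\hat q^j\|\le c\omega/2$, stop and set $\hat\Delta_t=\phi(\hat q^j)$.
>    - Set $x_{t+1}=x_t-\gamma\hat\Delta_t$.
> 3. Return $\Pi_{\mathcal X}\big(\frac1N\sum_{t=1}^Nx_t+\mathcal N(0,\sigma^2I)\big)$, where $\sigma=6\gamma\tau\sqrt\ell/\varepsilon$.

**Theorem 1.** *Let Assumption 1 hold, and put*
$$\theta=2^{18}\Big(\frac1{\sqrt N}+\frac kN+\chi\Big),\qquad\alpha=\theta GD\sqrt{\ell/m}.$$
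*If $\theta^2\ell\le1$, then Algorithm 1 with Algorithm 2 has the following properties.*

1. *It is user-level $(\varepsilon,\delta)$-private.*
2. *Under Assumption 2, with probability at least $1-1/(nm)$, it takes $O(\ell^2nm)$ local steps and its output satisfies*
$$\operatorname{Err}(b_S)\le\ell\alpha+\frac{GD}{nm}.$$
3. *On every input it takes $O(\ell^2n^{3/2}m)$ local steps.*

*Each local step can be computed to the required accuracy with $O(\ell(1+L\alpha/G^2))$ evaluations of $g$ and projections onto $\mathcal X$.*

**Implications of Theorem 1.** Parts 2 and 3 show that the expected number of local steps is $\tilde O(nm)$, for every distribution and every admissible adversary. This count includes the work spent on corrupted users. The error does not depend on $L$, and the number of evaluations remains near-linear up to $L=G^2/\alpha$. When the statistical term dominates, this permits $L$ of order $G\sqrt{nm}/D$.

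The two learning rates have different jobs. The inner rate $\eta$ is as large as the bias of a local run allows. The outer rate $\gamma$ sets each user's influence. If we forced $\gamma=1$ and reduced $\eta$ to compensate, our argument would give only $\tilde O(n+k^2+d/\varepsilon^2)$ epochs instead of $\tilde O(n)$.

**Proof sketch for Theorem 1.** The exact update has the form $\Delta=y-T_Z(y)$ at a shifted point $y=x-p$. The shift $p$ points along $\Delta$, and it is nonzero only when $\|\Delta\|\ge\tau$. This structure makes $x\mapsto x-\gamma\Delta$ nonexpansive, which gives privacy.

Let $\bar x$ be the fixed point of the expected epoch, and let $\xi=\bar x-T_Z(\bar x)$. For a clean user, with high probability,
$$\langle\Delta-\xi,x-\bar x\rangle\ge\frac c2\|x-\bar x\|^2+\frac\tau4\|p\|.\tag{2}$$
Summing (2) along the outer iteration bounds both terms on the right. The first gives accuracy. The second gives the running time, because computing $\Delta$ takes $\tilde O(1+\|p\|/\tau)$ epochs. Appendix A.3 has the details.

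### 3.3 Few users and the optimal rate

When $\theta^2\ell>1$, the target error is at least $GD/\sqrt m$, up to logarithmic factors. A single user can then solve each stage accurately enough. It remains to aggregate the answers privately, which we do with a variant of FriendlyCore (Tsfadia et al., 2022).

**Theorem 2.** *Let Assumption 1 hold, with $N\ge64\ell/\varepsilon$ and $k\le N/64$. Put $\alpha=2^{15}\ell^{3/2}(1+\chi)GD/\sqrt m$. There is a user-level $(\varepsilon,\delta)$-private algorithm that takes at most $nm$ local steps, each costing $O(\ell(1+L\alpha/G^2))$ evaluations and projections. Under Assumption 2, its output satisfies $\operatorname{Err}\le\ell\alpha+GD/(nm)$ with probability at least $1-1/(nm)$.*

The aggregation uses $O(n^2d)$ additional arithmetic operations and no evaluations of $g$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $n\ge128\ell^2/\varepsilon$ and $k\le n/(128\ell)$. Define*
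$$\alpha_*=GD\Big(\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon n\sqrt m}+\frac k{n\sqrt m}\Big).$$
*There is a user-level $(\varepsilon,\delta)$-private algorithm with $\mathbb E\operatorname{Err}=\tilde O(\alpha_*)$. In expectation, it takes $\tilde O(nm)$ local steps and makes $\tilde O\big(nm(1+L\alpha_*/G^2)\big)$ evaluations of $g$.*

*Proof.* We have $N\ge n/(2\ell)$, so $\theta GD/\sqrt m=\tilde O(\alpha_*)$ and the conditions of Theorem 2 hold. If $\theta^2\ell\le1$, use Theorem 1. Otherwise $1+\chi\le2\theta\sqrt\ell$, and we use Theorem 2. The failure event adds at most $GD/(nm)$ to the expected error. ∎

The first two terms of $\alpha_*$ match the excess-risk lower bound of Levy et al. (2021) for user-level private minimization. That bound applies here because $\operatorname{Err}$ dominates the excess risk. The third term is necessary by the two-point argument of Qiao and Valiant (2018), which takes the following form in our model.

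**Proposition 1.** *Let $1\le k\le n$. For every algorithm, private or not, there are a one-dimensional instance with $L=0$ and an adversary satisfying Assumption 2 for which the expected VI gap is at least $GDk/(12n\sqrt m)$.*

**Comparison with earlier algorithms.** The table takes $G=D=1$ and constant $\varepsilon$ and $L$, and it omits logarithms. The first row treats each user's average operator as one item.

| Method | Problem | Error | Evaluations |
|---|---|---|---|
| Bassily et al. (2023, 2024) | Saddle points, VIs | $\frac1{\sqrt n}+\frac{\sqrt d}{n}$ | $nm$ |
| Lowy et al. (2024), linear time | Minimization | $\frac{\sqrt d}{\sqrt{nm}}$ | $nm$ |
| Lowy et al. (2024), accelerated | Minimization | $\frac1{\sqrt{nm}}+\frac{\sqrt d}{n\sqrt m}$ | $(nm)^{9/8}+n^{1/4}m^{5/4}$ at $d=n$ |
| Corollary 1 | All three, with corruption | $\frac1{\sqrt{nm}}+\frac{\sqrt d+k}{n\sqrt m}$ | $nm$, in expectation |

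## 4 Conclusion and Future Work

Monotone VIs admit the same user-level private rate as convex minimization. This rate can be reached with near-linearly many operator evaluations, together with optimal dependence on the number of corrupted users.

Three limitations remain. The near-linear bound in Theorem 1 holds under the data model, while our bound for arbitrary inputs is larger by $\sqrt n$. For $L\gg G^2/\alpha_*$, we obtain near-linearly many proximal steps but not near-linearly many evaluations. Finally, the adversary does not see the data of future users. It would be interesting to remove any of these restrictions.

# Supplementary material

## A Guarantees for private variational inequalities

### A.1 General tools

We use three standard facts.

**(F1) Gaussian noise.** If a statistic has Euclidean sensitivity $s$, then adding $\mathcal N(0,\sigma^2I)$ with $\sigma>s\sqrt{2\ln(1.25/\delta)}/\varepsilon$ is $(\varepsilon,\delta)$-private (Dwork and Roth, 2014, Theorem A.1). In particular, $\sigma=s\sqrt\ell/\varepsilon$ suffices. With probability at least $1-e^{-\ell}$, the noise has norm at most $\sigma(\sqrt d+\sqrt{2\ell})\le2\sigma\sqrt{d+\ell}$.

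**(F2) Bounded differences.** Let $Y$ be a real function of $m$ independent variables. If changing one variable changes $Y$ by at most $s$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2ms^2/8}$ for all real $\lambda$ (McDiarmid, 1989).

**(F3) Extragradient.** Consider a $1$-strongly monotone, $L'$-Lipschitz VI on $\mathcal X$ with solution $w_*$. A projected extragradient step (Korpelevich, 1976) of size $1/(2L')$, going from $w$ through $\tilde w$ to $w^+$, satisfies
$$\|w^+-w_*\|^2\le\|w-w_*\|^2-\tfrac34\|w-\tilde w\|^2-\tfrac1{L'}\|\tilde w-w_*\|^2\le\big(1-\tfrac3{8L'}\big)\|w-w_*\|^2.$$

We say that stage $s$ *succeeds* if $\|b_{s+1}-x_s^*\|\le R_s/2$.

**Lemma 1 (Recursive regularization).** *Algorithm 1 has the following properties.*

*(a) If all stages before $s$ succeed, then $\|x_s^*-b_s\|\le R_s$.*

*(b) If all stages succeed, then $\operatorname{Err}(b_S)\le S\alpha+GD/(nm)$.*

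*(c) If Stage is $(\varepsilon,\delta)$-private for every fixed $(a,b,\mu,R)$ that can occur, then so is Algorithm 1.*

*Proof.* Part (a) is immediate for $s=0$. Note that $F_{s+1}(x)=F_s(x)+\mu_s(x-b_{s+1})$. Put $U=x_{s+1}^*-x_s^*$ and $W=x_{s+1}^*-b_{s+1}$. Test each of the two VIs at the solution of the other and add. Monotonicity of $F_s$ gives $\langle U,W\rangle\le0$. If stage $s$ succeeds, it follows that
$$\max\{\|W\|,\|U+W\|\}\le\|W-U\|=\|x_s^*-b_{s+1}\|\le R_s/2.$$
This proves (a).

For (b), let $v_s=\mu_s(x_s^*-a_s)$. Then $\|v_0\|\le\alpha/D$, and $v_{s+1}-v_s=\mu_s(U+W)$ has norm at most $\alpha/(2D)$. The VI for $x'=x_{S-1}^*$ therefore gives
$$\max_u\langle F(x'),x'-u\rangle\le D\|v_{S-1}\|\le S\alpha.$$
Also $2G\|b_S-x'\|\le2^{1-S}GD\le GD/(nm)$.

For (c), a changed user belongs to at most one stage. Earlier outputs have the same law on both datasets. Conditional on them, that stage is private, and the rest of the algorithm is post-processing with unchanged data. ∎

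From now on we fix a stage, drop the index $s$, and write $x^*$ for its solution.

**Lemma 2 (One epoch).** *Let $\kappa=(1+\eta\mu)^{-m}$.*

*(a) For every $Z$, the map $T_Z$ is $\kappa$-Lipschitz.*

*(b) Fix $y\in K$, draw $Z\sim P^m$, and put $\xi=\mathbb ET_Z(y)-T_Z(y)$. Then $\|\xi\|\le3\eta G\sqrt{m\ell}$ with probability at least $1-e^{-\ell}$. Moreover, $\mathbb Ee^{\langle\xi,v\rangle}\le e^{m\eta^2G^2\|v\|^2/2}$ for every $v\in\mathbb R^d$.*

*(c) If $x^*\in K$, then*
$$\mathbb E\|T_Z(y)-x^*\|^2\le\kappa^2\|y-x^*\|^2+(1-\kappa^2)\frac{\eta G^2}{2\mu}.$$

*Proof.* Let $w=J_z(y)$. Suppose $w'\in\mathcal X$ satisfies (1) with $y$ replaced by $y'$ and $g(w',z)$ replaced by a vector $h$. Adding the two inequalities and using monotonicity gives
$$(1+\eta\mu)\|w-w'\|^2\le\big\langle y-y'-\eta(g(w',z)-h),\,w-w'\big\rangle.$$
Hence
$$(1+\eta\mu)\|w-w'\|\le\|y-y'-\eta(g(w',z)-h)\|.\tag{3}$$

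For (a), take $w'=J_z(y')$ and $h=g(w',z)$. Then compose the $m$ steps and the nonexpansive map $\Pi_B$.

For (b), take $y'=y$, $w'=J_{z'}(y)$ and $h=g(w',z')$. Replacing one sample changes that step by at most $2\eta G$, and later steps do not enlarge the change. The Doob martingale of $T_Z(y)$ thus has orthogonal increments of norm at most $2\eta G$, so $\mathbb E\|\xi\|\le2\eta G\sqrt m$. By (F2), except with probability $e^{-\ell}$,
$$\|\xi\|\le2\eta G\sqrt m+\eta G\sqrt{2m\ell}\le3\eta G\sqrt{m\ell}.$$
Applying (F2) to $\langle\xi,v\rangle$ gives the second claim.

For (c), take $w'=y'=x^*$ and $h=F(x^*)$. The vector $g(x^*,z)-F(x^*)$ has mean zero and second moment at most $G^2$. By (3),
$$\mathbb E\|J_z(y)-x^*\|^2\le\frac{\|y-x^*\|^2+\eta^2G^2}{(1+\eta\mu)^2}.$$
Iterate this bound, use $(1+\eta\mu)^2-1\ge2\eta\mu$, and note that $\Pi_B$ fixes $x^*$. ∎

**Lemma 3 (Computing an epoch).** *If $\eta\mu\le1$, a point of $K$ within $\zeta$ of $T_Z(y)$ can be computed using $O\big((1+\eta L)\log(2+mD/\zeta)\big)$ evaluations and projections per local step.*

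*Proof.* The operator in (1) is $1$-strongly monotone and $(2+\eta L)$-Lipschitz. Solve each step to distance $\zeta/m$ using (F3). The exact steps are nonexpansive, so the errors sum to at most $\zeta$. ∎

### A.2 Properties of implicit clipping

In the setting of Theorem 1, we have $\mu R=\theta G\sqrt{\ell/m}$ in every stage. Substitution gives
$$c=\frac{\theta^2\ell}{64},\qquad\tau=\frac{3\theta\ell R}{16},\qquad\frac\tau c=\frac{12R}\theta,\qquad\frac{cR^2}{\tau^2}=\frac4{9\ell}.\tag{4}$$
Since $\theta^2\ell\le1$, $\theta^2N\ge2^{36}$ and $\ell\ge4\ln2$, we also have
$$\kappa\le\frac1{1+2c}\le1-c,\qquad\gamma\le1,\qquad\frac{2R}\tau\le\frac4\theta\le\sqrt N,\qquad k\cdot\frac{2R}\tau\le N.\tag{5}$$
In particular, $\|\phi(q)\|\le2\tau$ whenever $\|q\|\le2R$.

Write $\phi(q)=\psi(\|q\|)\,q/\|q\|$. The profile $\psi$ is concave and vanishes at zero. Its derivative is $1$ below $\tau$ and $\tau/(\ell r)$ at $r>\tau$. Off the sphere of radius $\tau$, the Jacobian of $\phi$ is symmetric, with eigenvalues $\psi'(r)\le\psi(r)/r\le1$. Integrating along a segment shows the following: if $r_0\ge\tau$ and $\|q\|,\|q'\|\le r_0$, then
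$$\phi(q)-\phi(q')=H(q-q')\quad\text{for a symmetric }H\text{ with }\frac\tau{\ell r_0}I\preceq H\preceq I.\tag{6}$$
Thus both $\phi$ and $I-\phi$ are nonexpansive.

Fix $x\in K$ and any $Z\in\mathcal Z^m$, and define
$$\Psi(q)=x-T_Z(x-q+\phi(q)),\qquad q\in x-K.$$
The argument of $T_Z$ lies between $x-q$ and $x$, so it belongs to $K$. Hence $\Psi$ is a $(1-c)$-contraction of $x-K$ into itself. Let $q$ be its fixed point, and set
$$\Delta=\phi(q),\qquad p=q-\phi(q),\qquad y=x-p.$$
The fixed-point equation reads
$$\Delta=y-T_Z(y).\tag{7}$$
We write $\Delta_Z(x)$ when the dependence matters.

**Lemma 4 (Implicit clipping).** *For every $Z\in\mathcal Z^m$ and $x\in K$, the following hold.*

*(a) $\|\Delta_Z(x)\|\le2\tau$, and the map $x\mapsto x-\gamma\Delta_Z(x)$ is nonexpansive on $K$.*

*(b) If $\bar x\in K$ and $\xi=\bar x-T_Z(\bar x)$ has norm at most $\tau/2$, then (2) holds.*

*(c) The inner loop of Algorithm 2 stops after $O(\ell^2(1+\|p\|/\tau))$ epochs. Its output satisfies $\|\hat\Delta-\Delta\|\le\omega$, $\|\hat\Delta\|\le2\tau$ and $x-\gamma\hat\Delta\in K$.*

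*Proof.* (a) The norm bound follows from $\|q\|\le2R$. Let primes denote the quantities at another point $x'$. By (7) and nonexpansiveness of $T_Z$,
$$\|(y-y')-(\Delta-\Delta')\|\le\|y-y'\|,$$
which gives $\langle\Delta-\Delta',y-y'\rangle\ge\frac12\|\Delta-\Delta'\|^2$. By (6),
$$\langle\Delta-\Delta',p-p'\rangle=(q-q')^\top H(I-H)(q-q')\ge0.$$
Adding the two inequalities yields $\langle\Delta-\Delta',x-x'\rangle\ge\frac12\|\Delta-\Delta'\|^2$. This implies the claim because $\gamma\le1$.

(b) The vector $p$ is a nonnegative multiple of $\Delta$, and $p\ne0$ implies $\|\Delta\|\ge\tau$. Therefore $\langle\Delta-\xi,p\rangle\ge\frac\tau2\|p\|$. Since $T_Z$ is $(1-c)$-Lipschitz, (7) also gives $\langle\Delta-\xi,y-\bar x\rangle\ge c\|y-\bar x\|^2$. Using $x=y+p$, we obtain
$$\langle\Delta-\xi,x-\bar x\rangle\ge c\|y-\bar x\|^2+\frac\tau2\|p\|\ge\frac c2\|x-\bar x\|^2-c\|p\|^2+\frac\tau2\|p\|.$$
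By (4), $c\|p\|\le2cR=\tau\theta/6\le\tau/4$. This proves (2).

(c) Let $q^j=\Psi^j(0)$ be the exact iterates. Contraction gives $\|q^j-q\|\le\|q\|$, so they all have norm at most $r_0=\tau+2\|q\|$. By (6),
$$\|q^{j+1}-q^j\|\le2R\Big(1-\frac\tau{\ell r_0}\Big)^j.$$
Each computed epoch has error at most $c^2\omega/8$. Summing a geometric series gives $\|\hat q^j-q^j\|\le c\omega/8$. The stopping condition therefore holds once
$$j\ge\frac{\ell r_0}\tau\ln\frac{8R}{c\omega}.$$
The logarithm is $O(\ell)$, by (5) and $1/c\le N$. Also $r_0\le5\tau+2\|p\|$. This proves the bound on the number of epochs.

At termination, $\|\Psi(\hat q^j)-\hat q^j\|\le c\omega$. Contraction then gives $\|\hat q^j-q\|\le\omega$, so $\|\hat\Delta-\Delta\|\le\omega$. Finally, $\hat q^j\in x-K$. Hence $\|\hat\Delta\|\le2\tau$, and $x-\gamma\hat\Delta$ is a convex combination of $x$ and $x-\hat q^j$. ∎

### A.3 Proof of Theorem 1

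**Privacy.** Fix the stage inputs and two datasets that differ in one user. The runs agree until that user, whose step separates them by at most $4\gamma\tau$. By Lemma 4(a) and (c), each later step adds at most $2\gamma\omega$ to their distance. The average iterate therefore has sensitivity at most
$$4\gamma\tau+2\gamma N\omega=6\gamma\tau.$$
Privacy follows from (F1) and Lemma 1(c).

**Accuracy.** Condition on the history before a stage, and suppose that all earlier stages succeeded. Then $x^*\in K$, and the clean data $Z_1,\dots,Z_N$ of this stage are independent draws from $P^m$.

The map $y\mapsto\mathbb ET_Z(y)$ is a contraction of $K$. Let $\bar x$ be its fixed point. Jensen's inequality and Lemma 2(c) at $y=\bar x$ give
$$\|\bar x-x^*\|^2\le\frac{\eta G^2}{2\mu}=\frac{R^2}{64}.\tag{8}$$

Let $\Delta_t$ and $p_t$ be the exact update and shift at $x_t$ for the *clean* data $Z_t$. Put $\xi_t=\bar x-T_{Z_t}(\bar x)$. By Lemma 2(b), all $\xi_t$ have norm at most $\tau/2$, except with probability $Ne^{-\ell}$.

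By Assumption 2, $x_t$ is determined before $Z_t$ is revealed. Also $\|x_t-\bar x\|\le2R$. Apply the moment bound of Lemma 2(b) conditionally at each step, and then Chernoff's inequality. Except with probability $e^{-\ell}$,
$$-\sum_{t=1}^N\langle\xi_t,x_t-\bar x\rangle\le2R\eta G\sqrt{2mN\ell}\le\tfrac12R\tau\sqrt N.\tag{9}$$
We work on these two events.

Expanding $\|x_{t+1}-\bar x\|^2$ and telescoping, with $\|x_1-\bar x\|\le R$, gives
$$\sum_{t=1}^N\langle\hat\Delta_t,x_t-\bar x\rangle\le\frac{R^2}{2\gamma}+2\gamma\tau^2N.\tag{10}$$
The distance $\|\hat\Delta_t-\Delta_t\|$ is at most $\omega$ for a clean user and at most $4\tau$ for a corrupted one. Hence
$$\sum_{t=1}^N\langle\Delta_t-\hat\Delta_t,x_t-\bar x\rangle\le2R\tau(1+4k).\tag{11}$$
Sum (2) over $t$, insert (9)–(11), and divide by $cNR^2$. By (4) and the definition of $\theta$,
$$\begin{aligned}\frac1{cNR^2}\sum_{t=1}^N\Big(\frac c2\|x_t-\bar x\|^2+\frac\tau4\|p_t\|\Big)&\le\frac1{512}+\frac{512\cdot144}{\theta^2N}+\frac{12}\theta\Big(\frac1{2\sqrt N}+\frac{2+8k}N\Big)\\&\le\frac1{512}+2^{-19}+\frac{96}{2^{18}}\le\frac1{128}.\end{aligned}\tag{12}$$
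By convexity, the average iterate is within $R/8$ of $\bar x$. By (F1), except with probability $e^{-\ell}$, the noise has norm at most
$$12\gamma\tau N\chi=36864\,R\chi/\theta\le R/4.$$
Together with (8) and nonexpansiveness of $\Pi_{\mathcal X}$, this shows that the stage succeeds.

Over all stages, the failure probability is at most $S(N+2)e^{-\ell}\le1/(nm)$. Lemma 1(b) now gives the error bound.

**Running time.** On the same events, (12) and (4) give
$$\sum_{t=1}^N\frac{\|p_t\|}\tau\le\frac{cNR^2}{32\tau^2}\le N.$$
By Lemma 4(c), the clean users of a stage need $O(\ell^2N)$ epochs in total.

For any data, the shift has norm at most $2R$. By (5), the corrupted users therefore need $O(\ell^2k(1+2R/\tau))=O(\ell^2N)$ epochs. Each epoch has $m$ local steps and $SN\le n$, which completes part 2. The same bound on the shift limits every user to $O(\ell^2\sqrt N)$ epochs on every input, which proves part 3.

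Finally, apply Lemma 3 with $\zeta=c^2\omega/8$. We have $\eta\le\alpha/G^2$ and $\eta\mu\le1$. Moreover, $\log(2+mD/\zeta)=O(\ell)$, because $c\ge1/N$, $\tau\ge R/\sqrt N$ and $R\ge D/(2nm)$. ∎

### A.4 Proof of Theorem 2

If $\alpha>GD$, return $b_0$. Otherwise $m\ge\ell$, and $\mu R\le G$ in every stage. We run Algorithm 1 with the following routine.

> **Algorithm 3: One-shot stage**
>
> Set $\eta=\ell/(\mu m)$ and $r=4\ell^{3/2}G/(\mu\sqrt m)=2^{-13}R/(1+\chi)$.
>
> 1. For each user $i$, with presented data $Z$, compute a point $w_i$ within $G/(\mu\sqrt m)$ of $T_Z(b)$.
> 2. Set
> $$\rho_i=\frac1N\sum_j\min\Big\{\frac{\|w_i-w_j\|}{64r},1\Big\},\qquad\bar\rho=\frac1N\sum_i\rho_i,\qquad h_i=\max\{1-2\rho_i,0\}.$$
> 3. Draw Laplace noise $\Lambda$ of scale $4/(\varepsilon N)$. If $\bar\rho+\Lambda>1/8$ or $\bar\rho>1/4$, return $b$.
> 4. Otherwise set $M=\sum_ih_iw_i/\sum_ih_i$. Return $\Pi_{\mathcal X}(M+\mathcal N(0,\sigma^2I))$, where $\sigma=2^{11}r\sqrt\ell/(\varepsilon N)$.

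If $\bar\rho\le1/4$, then $\sum_ih_i\ge N/2$. The truncated distance in line 2 obeys the triangle inequality. Averaging that inequality over the intermediate point gives
$$\rho_i+\rho_j<1\quad\Longrightarrow\quad\|w_i-w_j\|<64r.\tag{13}$$

**Privacy.** Change user $j$, and mark the new quantities with primes. Then $|\rho_i-\rho_i'|\le1/N$ for $i\ne j$, and $|\bar\rho-\bar\rho'|\le2/N$.

Suppose first that one of $\bar\rho,\bar\rho'$ exceeds $1/4$. Since $N\ge64$, both exceed $3/16$. Each run then returns $b$ with probability at least $1-e^{-\varepsilon N/64}\ge1-\delta$. The output laws are thus within total variation $\delta$.

Suppose instead that both are at most $1/4$. Some $i_0\ne j$ has $\rho_{i_0}\le1/3$, and hence $\rho'_{i_0}\le1/2$. By (13), every point with positive weight in either run lies within $64r$ of $w_{i_0}$, and so within $128r$ of $M$. Now
$$\Big(\sum_ih_i'\Big)(M'-M)=\sum_{i\ne j}(h_i'-h_i)(w_i-M)+h_j'(w_j'-M)-h_j(w_j-M).$$
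Since $\sum_{i\ne j}|h_i'-h_i|\le2$, the right side has norm at most $512r$. Therefore $\|M'-M\|\le2^{10}r/N$. On this pair of datasets, the Laplace test is $(\varepsilon/2,0)$-indistinguishable and the Gaussian release is $(\varepsilon/2,\delta)$-indistinguishable. Composition and Lemma 1(c) give privacy.

**Accuracy.** Suppose that earlier stages succeeded. We have $\kappa=(1+\ell/m)^{-m}\le2^{-\ell}\le1/m$. By Lemma 2(b) and (c), except with probability $Ne^{-\ell}$, every clean user satisfies
$$\|w_i-x^*\|\le\frac G{\mu\sqrt m}+3\eta G\sqrt{m\ell}+\kappa R+G\sqrt{\frac\eta{2\mu}}\le r.$$
Then $\bar\rho\le1/32+2k/N\le1/16$, so the test passes except with probability $e^{-\ell}$.

A clean user has $\rho_i\le1/32+k/N<1/2$. By (13), all points with positive weight are within $64r$ of that user's point, so $\|M-x^*\|\le65r$. Except with probability $e^{-\ell}$, the Gaussian noise has norm at most $2^{12}r\chi$. The total error is at most $2^{12}r(1+\chi)=R/2$, so the stage succeeds. A union bound over the stages and Lemma 1(b) give the stated error.

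**Running time.** Each user runs one epoch. We have $\eta\mu\le1$ and $\eta\le\ell D^2/(\alpha m)\le\alpha/G^2$. The permitted error is at least $R/\sqrt m$, so Lemma 3 gives the stated cost. ∎

### A.5 Proof of Proposition 1

Let $\mathcal X=[-D/2,D/2]$ and $g(x,z)=Gz$ for $z\in\{-1,1\}$. Let $P_\pm$ have mean $\pm t$, where $t=k/(n\sqrt{8m})$. The gap at $x$ under $P_\pm$ is $Gt(D/2\pm x)$, so the two gaps sum to $GtD$.

Each $P_\pm$ has relative entropy at most $t^2$ from the uniform distribution. By Pinsker's inequality and the triangle inequality, $P_+^m$ and $P_-^m$ are within total variation $t\sqrt{2m}=k/(2n)$.

Under $P_-$, the adversary does nothing. Under $P_+$, it uses a maximal coupling to turn each user into a draw from $P_-^m$, for as long as its budget lasts. The expected number of required replacements is at most $k/2$. By Markov's inequality, the budget suffices with probability at least $1/2$.

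The two experiments can therefore be coupled to give the same output with probability at least $1/2$. Their expected gaps sum to at least $GtD/2$, so one of them is at least $GtD/4\ge GDk/(12n\sqrt m)$. ∎
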